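\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One-Step Loss Fixes the Exact Range of Rollout Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear Markov latent, the $K$-step error of the one-step fit equals a sum of propagated residual variances, which Wang, Cai, and Hong call the residual bill.
A learned embedding need not be linear or Markov.
We find the exact replacement for the bill when both assumptions are removed.
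For a least-squares linear head on a stationary isotropic latent in $\R^d$, the attainable pairs of one-step and $K$-step error form the $d$-fold sum of one explicit planar region, for every $d$ and $K$.
If the one-step loss is $d\sin^2\theta$ and $\theta$ is below an explicit threshold, the largest $K$-step error is $d(1+\cos^{2K}\theta-2\cos^K\theta\cos K\theta)$.
This is strictly below the usual geometric-sum bound, and only hidden rotations attain it.
The proof is a sum-of-squares identity that holds for non-normal transitions.
A second theorem allows nonlinear heads and arbitrary processes.
It gives the exact range of the rollout error from the terms of the bill and the predictability of the residuals.
For unpredictable residuals that range is a single point, the original bill.
\end{abstract}

\section{Introduction}

Training reports a one-step loss.
A planner pays a $K$-step error.
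This paper determines what the first number says about the second.

Let $z_t\in\R^d$ be a latent, let $A$ be its one-step least-squares coefficient, and let $\Sigma$ be the second-moment matrix of the residual $z_{t+1}-Az_t$.
The rollout error and the residual bill are
\begin{equation}
R_K=\Ex|z_{t+K}-A^Kz_t|^2,
\qquad
B_K=\tr\sum_{j=0}^{K-1}A^j\Sigma(A^j)^\top .
\label{eq:risks}
\end{equation}
The main theorem of \citet[Theorem~2]{wang2026} gives $R_K=B_K$ when the residuals are centered and independent of the past.
Consecutive pairs cannot confirm that hypothesis.
It can fail whenever the encoder drops part of the state, and then $R_K$ can lie on either side of $B_K$.

Training does control the marginal.
An isotropy penalty drives $\Ex z_tz_t^\top$ to the identity \citep{balestriero2025}.
We keep this constraint and stationarity, and assume nothing else about the dynamics.
For $r=\sin^2\theta$ with $\theta\in[0,\pi/2]$, put
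\begin{equation}
\chi_K(r)=(1-\cos^K\theta)^2,
\qquad
\varphi_K(r)=1+\cos^{2K}\theta-2\cos^K\theta\,\cos\big(\min\{K\theta,\pi\}\big).
\label{eq:curves}
\end{equation}
For $K\ge2$ the function $\varphi_K$ increases up to a point $r_K^\star$ and decreases after it.
We prove that the possible values of $R_K$ at a given $R_1$ are exactly
\begin{equation}
\min_{r_1+\dots+r_d=R_1}\ \sum_{i=1}^d\chi_K(r_i)
\ \le\ R_K\ \le\
\max_{r_1+\dots+r_d=R_1}\ \sum_{i=1}^d\varphi_K(r_i),
\label{eq:range}
\end{equation}
where each $r_i$ ranges over $[0,1]$.
The best guarantee that a training loss can give is
\begin{equation}
\max\{R_K: R_1\le dr\}=d\,\varphi_K\big(\min\{r,r_K^\star\}\big).
\label{eq:guarantee}
\end{equation}

In one dimension these statements follow from the triangle inequality for angles.
In higher dimension $A$ can be non-normal, and it can pass signal between coordinates with different losses.
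This makes the bill larger than for any diagonal transition with the same loss, so it could be expected to raise the worst rollout error as well.
The main step of the paper shows that it never does.

Section~\ref{sec:theory} has the statements and proofs, and Section~\ref{sec:examples} evaluates them on two examples.
We contribute the exact range \eqref{eq:range} (Theorem~\ref{thm:range}), the classification of the worst cases (Theorem~\ref{thm:rigid}), and a sharp form of the bill for arbitrary processes and heads, which has $R_K=B_K$ as its Markov case (Theorem~\ref{thm:memory}).

\section{Related work}

\paragraph{Next-latent prediction.}
The bill, the distinction between mean path and sample path, and the hidden rotation as a test case come from \citet{wang2026}.
They use the rotation to show that a memoryless map can fail.
We show that it is the extremal failure.
\citet{klindt2026} prove that alignment with a Gaussian marginal recovers an Ornstein--Uhlenbeck latent up to rotation.
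Here the encoder is arbitrary and need not recover a state.

\paragraph{Rollout bounds.}
The closest bounds are those of \citet{you2026}.
For a whitened encoder of a stationary Markov process, they bound the $K$-step drift by the one-step gap times a geometric sum in the predictor norm, and they improve this when the propagated residuals are orthogonal.
\citet{conradie2026} derive computable multi-step bounds for Galerkin approximations of Koopman operators, and \citet{sarich2010} bound the long-time error of Markov state models.
In our notation the standard telescoping argument gives
\begin{equation}
R_K\le R_1\Big(\sum_{j<K}\|A\|_{\mathrm{op}}^j\Big)^2\le K^2R_1 .
\label{eq:telescope}
\end{equation}
If $0<R_1=d\sin^2\theta\le dr_K^\star$, then $\|A\|_{\mathrm{op}}\ge\cos\theta$, while our bound equals $R_1|\sum_{j<K}e^{-\mathrm{i}j\theta}\cos^j\theta|^2$.
It is therefore strictly smaller than the middle term of \eqref{eq:telescope} for every such $A$ and every $K\ge2$.
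We know of no earlier determination of the exact worst case.

\paragraph{Forecasting.}
Iterated and direct forecasts have long been compared \citep{ing2004,marcellino2006}.
\citet{somalwar2025,somalwar2026} compute the limiting error of both for a partially observed linear system.
Their formulas take the hidden system as input.
Ours take only one-step quantities and range over all systems that produce them.

\paragraph{Products of projections.}
A least-squares rollout is a product of orthogonal projections.
Following one vector through such a product by spherical geometry is a known method.
\citet{odonnell2021} use it for sequential measurements, and \citet{jeong2023} describe the numerical ranges of such products by a sinusoidal spiral.
Proposition~\ref{prop:angle} is an argument of this kind, and we claim no novelty for its method.
The new step is Lemma~\ref{lem:sos}, which treats a whole subspace under a trace constraint.
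The first part of its proof completes squares as in the discrete Wirtinger inequalities of \citet{fan1955}.
The recursion in Theorem~\ref{thm:memory} iterates the classical partial-correlation formula.

\section{What the one-step loss guarantees}
\label{sec:theory}

\subsection{Setup}

Let $(z_t)_{t\in\mathbb Z}$ be a square-integrable process in $\R^d$ with natural filtration $(\cF_t)$.
For random vectors write $\ip{x}{y}=\Ex\,x^\top y$ and $\|x\|^2=\ip xx$.
We forecast from time $0$ to time $K\ge2$.

A \emph{head} is a choice, for each $t$, of a closed subspace $\cH_t$ of square-integrable functions of $z_t$.
Let $\Pi_t$ be the orthogonal projection onto it.
The \emph{linear head} consists of the linear functions.
The \emph{unrestricted head} consists of all functions, so that $\Pi_t=\Ex[\,\cdot\mid z_t]$.
Fix a square-integrable target $x_0=h(z_K)$, where $h$ is the identity unless we say otherwise, and regress it back one step at a time:
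\begin{equation}
x_j=\Pi_{K-j}\,x_{j-1},
\qquad
\delta_j=\|x_{j-1}-x_j\|^2,
\qquad
B_K=\sum_{j=1}^K\delta_j,
\qquad
R_K=\|x_0-x_K\|^2 .
\label{eq:chain}
\end{equation}
For the linear head with time-independent $A$ and $\Sigma$ we have $x_j=A^jz_{K-j}$, and \eqref{eq:chain} agrees with \eqref{eq:risks}.
For the unrestricted head, $x_K$ is the mean of the rollout that samples each step from the true one-step kernel.
In every case
\begin{equation}
x_{j-1}-x_j\ \perp\ x_j\qquad(1\le j\le K).
\label{eq:perp}
\end{equation}
Put $V=\|x_0\|^2$ and assume $V>0$.
By Pythagoras, $B_K=V-\|x_K\|^2$.

Let $\theta_K^\star$ be the root in $(0,\pi/(K+1))$ of
\begin{equation}
\sin((K+1)\theta)=\sin\theta\,\cos^K\theta,
\label{eq:root}
\end{equation}
and put $r_K^\star=\sin^2\theta_K^\star$.
Appendix~\ref{app:shape} checks that the root is unique, that the left side of \eqref{eq:root} is the larger one on $(0,\theta_K^\star)$, and that $\varphi_K$ increases on $[0,r_K^\star]$ and decreases on $[r_K^\star,1]$.
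The function $\chi_K$ is increasing.

\begin{proposition}[Range at a given bill]
\label{prop:angle}
Let $x_0,\dots,x_K$ satisfy \eqref{eq:perp}, and define $\rho\in[0,1]$ by $(1-\rho)^K=\|x_K\|^2/V$.
Then
\[
V\chi_K(\rho)\le\|x_0-x_K\|^2\le V\varphi_K(\rho).
\]
Conversely, let $\rho\in[0,1]$ and $y\in[\chi_K(\rho),\varphi_K(\rho)]$.
Some centered stationary scalar Gaussian process of variance one has $R_1=\rho$ and $R_K=y$.
\end{proposition}

\begin{proof}
Write $\rho=\sin^2\theta$.
If $x_K=0$, all three quantities equal $V$.
Otherwise let $\alpha\in[0,\pi]$ be the angle between $x_0$ and $x_K$, so that
\[
\|x_0-x_K\|^2=V(1+\cos^{2K}\theta-2\cos^K\theta\cos\alpha).
\]
The lower bound is $\cos\alpha\le1$.
By \eqref{eq:perp}, the angle $\theta_j$ between $x_{j-1}$ and $x_j$ has $\cos\theta_j=\|x_j\|/\|x_{j-1}\|$.
Hence $\prod_j\cos\theta_j=\cos^K\theta$.
Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, this gives $\sum_j\theta_j\le K\theta$.
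The triangle inequality for angles gives $\alpha\le\min\{K\theta,\pi\}$, which is the upper bound.

For the converse, a unit-variance process with autocovariances $\gamma_1=\cos\theta$ and $\gamma_K$ has $R_1=\rho$ and $R_K=1+\cos^{2K}\theta-2\gamma_K\cos^K\theta$.
With independent standard normals $\xi,\xi'$, the process $\xi\cos\omega t+\xi'\sin\omega t$ has $(\gamma_1,\gamma_K)=(\cos\omega,\cos K\omega)$.
Weighted sums of independent processes realize every convex combination of these pairs.
It is therefore enough to reach the two extreme values of $\gamma_K$ at $\gamma_1=\cos\theta$.
For $\gamma_K=1$, combine $\omega=0$ with $\omega=2\pi\lfloor K/2\rfloor/K$, whose cosine is negative.
If $K\theta\le\pi$, then $\omega=\theta$ gives $\gamma_K=\cos K\theta$.
If $K\theta>\pi$, combine $\omega=\pi/K<\theta$ with the largest odd multiple of $\pi/K$ in $[0,\pi]$, which is at least $\pi/2$.
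This gives $\gamma_K=-1$.
\end{proof}

\subsection{Isotropic latents}

Call the latent \emph{isotropic} if $\Ex z_tz_t^\top=I$ and $\Ex z_{t+k}z_t^\top$ does not depend on $t$.
In this subsection and the next the head is linear.
Then $A=\Ex z_{t+1}z_t^\top$ and $R_1=d-\|A\|_F^2$.

\begin{theorem}[Exact range of the rollout error]
\label{thm:range}
Let $d\ge1$ and $K\ge2$.
The set of pairs $(R_1,R_K)$ produced by isotropic latents in $\R^d$ is
\begin{equation}
\Big\{\sum_{i=1}^d(r_i,y_i)\ :\ 0\le r_i\le1,\ \ \chi_K(r_i)\le y_i\le\varphi_K(r_i)\Big\}.
\label{eq:region}
\end{equation}
Each pair is attained by a stationary Gaussian process with marginal $\mathcal N(0,I)$.
If $R_1\le dr_K^\star$, then
\begin{equation}
R_K\le d\,\varphi_K(R_1/d).
\label{eq:main}
\end{equation}
The formula \eqref{eq:guarantee} holds for every $r\in[0,1]$.
\end{theorem}

The proof of \eqref{eq:main} writes the gap between its two sides as a sum of squares.
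The identity does not use stationarity, so we state it for any list of whitened vectors.

\begin{lemma}[Sum-of-squares identity]
\label{lem:sos}
Let $v_0,\dots,v_K$ be random vectors in $\R^d$ with $\Ex v_jv_j^\top=I$.
Put
\[
A_j=\Ex v_{j-1}v_j^\top,
\qquad
x_j=A_1\cdots A_jv_j,
\qquad
\bar R=\frac1K\sum_{j=1}^K\big(d-\|A_j\|_F^2\big).
\]
Fix $\lambda\ge0$ and $0<\theta<\pi/(K+1)$.
Write $c=\cos\theta$, $s_k=\sin k\theta$, $m=c^K$, $\hat A_j=A_j/c$, and $M_k=\hat A_1\cdots\hat A_k$, with $M_0=I$.
For $1\le k\le K-1$ define
\[
n_k=\frac{s_{k+1}v_k-s_k\hat A_{k+1}v_{k+1}}{s_1},
\qquad
a_k=\|M_kn_k-v_0\|^2,
\qquad
b_k=\|n_k-M_k^\top v_0\|^2 .
\]
Then
\begin{equation}
\begin{split}
d+\lambda\|x_K\|^2-2\ip{x_0}{x_K}
={}&d\,(1+\lambda m^2-2m\cos K\theta)+\frac{K\beta}{c^2}\,(\bar R-ds_1^2)\\
&-\sum_{k=1}^{K-1}(p_ka_k+q_kb_k),
\end{split}
\label{eq:sos}
\end{equation}
where
\[
\beta=m\Big(\frac{s_{K+1}}{s_1}-\lambda m\Big),
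\qquad
p_k=\frac{ms_1^2\,(s_{K-k-1}+\lambda ms_{k+1})}{s_ks_{k+1}s_{k+2}},
\qquad
q_k=\frac{\beta s_1^2}{s_ks_{k+2}} .
\]
Each $p_k$ is nonnegative, and each $q_k$ has the sign of $\beta$.
\end{lemma}

\begin{proof}
The numbers $s_1,\dots,s_{K+1}$ are positive and $s_0=0$, which gives the signs.
Let $u_k=M_kv_k=x_k/c^k$ and $g_k=\|u_k\|^2=\|M_k\|_F^2$.
Then $g_0=d$.
From $\Ex v_kv_{k+1}^\top=c\hat A_{k+1}$ we get
\begin{equation}
\ip{u_k}{u_{k+1}}=c\,g_{k+1}.
\label{eq:neighbor}
\end{equation}

\emph{Step 1: the inner product of the endpoints.}
For $1\le k\le K$ set
\[
S_k=\frac{(d+g_k)\cos k\theta-2\ip{u_0}{u_k}}{s_k}.
\]
By \eqref{eq:neighbor}, $S_1=(g_0-g_1)\cot\theta$.
We have $s_1^2a_k=\|s_{k+1}u_k-s_ku_{k+1}-s_1u_0\|^2$.
Expanding this square, as in Appendix~\ref{app:square}, gives
\begin{equation}
\frac{s_1\,a_k}{s_ks_{k+1}}=S_k-S_{k+1}+(g_k-g_{k+1})\cot\theta .
\label{eq:step}
\end{equation}
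Summing over $k$ yields
\[
S_K=(d-g_K)\cot\theta-\sum_{k=1}^{K-1}\frac{s_1a_k}{s_ks_{k+1}} .
\]
Call the left side of \eqref{eq:sos} $F$.
By the definition of $S_K$,
\[
F=d+\lambda m^2g_K+ms_KS_K-m(d+g_K)\cos K\theta .
\]
Insert the formula for $S_K$ and use $\cos K\theta+s_K\cot\theta=s_{K+1}/s_1$.
The result is
\begin{equation}
F=d\,(1+\lambda m^2-2m\cos K\theta)+\beta\,(d-g_K)-\sum_{k=1}^{K-1}\frac{ms_1s_K}{s_ks_{k+1}}\,a_k .
\label{eq:half}
\end{equation}

\emph{Step 2: the norm of the product.}
For $0\le k\le K-1$ let
\[
D_k=\tr\big[(M_k^\top M_k-I)(I-\hat A_{k+1}\hat A_{k+1}^\top)\big]
=g_k-g_{k+1}-\big(d-\|\hat A_{k+1}\|_F^2\big).
\]
Since $D_0=0$, summing gives
\begin{equation}
d-g_K=\frac K{c^2}\,(\bar R-ds_1^2)+\sum_{k=1}^{K-1}D_k .
\label{eq:defect}
\end{equation}

\emph{Step 3: each $D_k$ is a difference of two squares.}
Let $N_k=\Ex n_kn_k^\top$.
The identities $2cs_{k+1}-s_k=s_{k+2}$ and $s_{k+1}^2-s_ks_{k+2}=s_1^2$ give
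\[
N_k=\frac{s_{k+1}^2I-s_k(2cs_{k+1}-s_k)\hat A_{k+1}\hat A_{k+1}^\top}{s_1^2}
=I+\frac{s_ks_{k+2}}{s_1^2}\big(I-\hat A_{k+1}\hat A_{k+1}^\top\big).
\]
The squares $a_k$ and $b_k$ have the same cross term $-2\,\Ex v_0^\top M_kn_k$.
It cancels in their difference:
\begin{equation}
\begin{split}
a_k-b_k&=\tr(M_k^\top M_kN_k)+d-\tr N_k-\tr(M_k^\top M_k)\\
&=\tr\big[(M_k^\top M_k-I)(N_k-I)\big]
=\frac{s_ks_{k+2}}{s_1^2}\,D_k .
\end{split}
\label{eq:swap}
\end{equation}
Thus $\beta D_k=q_k(a_k-b_k)$.
Substitute this and \eqref{eq:defect} into \eqref{eq:half}.
The coefficient of $-b_k$ is $q_k$.
The coefficient of $-a_k$ is
\[
\frac{ms_1s_K}{s_ks_{k+1}}-q_k
=\frac{ms_1\,(s_Ks_{k+2}-s_{K+1}s_{k+1}+\lambda ms_1s_{k+1})}{s_ks_{k+1}s_{k+2}} .
\]
This equals $p_k$, because $s_Ks_{k+2}-s_{K+1}s_{k+1}=s_1s_{K-k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\emph{Upper bound for $R_1\le dr_K^\star$.}
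If $R_1=0$, then $R_K=0$.
Otherwise write $R_1=d\sin^2\theta$ with $0<\theta\le\theta_K^\star$.
Apply Lemma~\ref{lem:sos} with $v_j=z_{K-j}$ and $\lambda=1$.
Then $A_j=A$, $\bar R=ds_1^2$, and the left side of \eqref{eq:sos} is $R_K$.
So
\begin{equation}
d\,\varphi_K(R_1/d)-R_K=\sum_{k=1}^{K-1}(p_ka_k+q_kb_k).
\label{eq:gap}
\end{equation}
Since $\theta\le\theta_K^\star$, we have $\beta\ge0$, and the right side is nonnegative.
This proves \eqref{eq:main}, and with it the upper bound of \eqref{eq:range} in this case.

\emph{Reduction to singular directions.}
Let $\sigma_i$ be the singular values of $A^K$, with orthonormal left singular vectors $e_i$.
The normal equation gives $\Ex(x_{j-1}-x_j)x_j^\top=0$ as a matrix.
Hence each scalar sequence $(e_i^\top x_j)_{j=0}^K$ satisfies \eqref{eq:perp}.
It starts with norm $1$ and ends with norm $\sigma_i$.
Put $\rho_i=1-\sigma_i^{2/K}\in[0,1]$.
Proposition~\ref{prop:angle}, summed over $i$, gives
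\begin{equation}
\sum_i\chi_K(\rho_i)\le R_K\le\sum_i\varphi_K(\rho_i).
\label{eq:svd}
\end{equation}
Horn's inequalities for the singular values of a product imply $\sum_i\sigma_i(A^K)^p\le\sum_i\sigma_i(A)^{Kp}$ for every $p>0$ \citep[Section~3.3]{horn1991}.
With $p=2/K$ this reads $\sum_i\rho_i\ge R_1$.

\emph{Lower bound.}
Choose $r_i\in[0,\rho_i]$ with sum $R_1$.
Since $\chi_K$ increases, \eqref{eq:svd} gives $R_K\ge\sum_i\chi_K(r_i)$.

\emph{Upper bound for $R_1\ge dr_K^\star$.}
Here $\sum_i\min\{\rho_i,r_K^\star\}\le R_1\le\sum_i\rho_i$.
Choose $r_i$ between $\min\{\rho_i,r_K^\star\}$ and $\rho_i$, with sum $R_1$.
Since $\varphi_K$ decreases on $[r_K^\star,1]$, \eqref{eq:svd} gives $R_K\le\sum_i\varphi_K(r_i)$.
This completes the proof of \eqref{eq:range}.

\emph{Attainment.}
The tuples $(r_i,y_i)_{i\le d}$ in \eqref{eq:region} with $\sum_ir_i=R_1$ form a compact connected set.
Indeed, they are a continuous image of the product of $[0,1]^d$ with a slice of $[0,1]^d$.
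So the section of \eqref{eq:region} over $R_1$ is exactly the interval \eqref{eq:range}, and every isotropic latent lands in \eqref{eq:region}.
Conversely, given such a tuple, take independent coordinates, where coordinate $i$ is the process of Proposition~\ref{prop:angle} for $(r_i,y_i)$.
Then $A$ is diagonal, and both errors add over coordinates.

Finally, the inequality $\le$ in \eqref{eq:guarantee} follows from \eqref{eq:main} and monotonicity when $r\le r_K^\star$, and from \eqref{eq:range} when $r\ge r_K^\star$.
Equality is attained with every $r_i$ equal to $\min\{r,r_K^\star\}$ and $y_i=\varphi_K(r_i)$.
\end{proof}

The singular directions alone cannot prove \eqref{eq:main}.
For $A=\left(\begin{smallmatrix}0&1\\a&0\end{smallmatrix}\right)$ with $0<a<1$ and $K=2$, one has $\sum_i\rho_i=2(1-a)>1-a^2=R_1$.
Where $\varphi_K$ increases, this excess points the wrong way.
The terms $D_k$ record the excess in the bill.
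By \eqref{eq:swap}, a positive $D_k$ forces a positive $a_k$, which is a loss of alignment between the residuals.
The sign of $p_k$ says that the loss outweighs the gain.

The same identity with $\lambda=0$ covers the sampled rollout.

\begin{corollary}[Sample path]
\label{cor:sample}
Let the latent be isotropic with $R_1\le d\sin^2\theta$, where $0<\theta<\pi/(K+1)$.
Let $\tilde z_0=z_0$ and $\tilde z_{t+1}=A\tilde z_t+\tilde\varepsilon_{t+1}$, where the $\tilde\varepsilon_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of the latent.
Then
\[
\Ex|\tilde z_K-z_K|^2\le2d\,(1-\cos^K\theta\cos K\theta),
\]
and the bound is attained in every dimension.
\end{corollary}

\begin{proof}
The left side is $R_K+B_K=2d-2\ip{x_0}{x_K}$.
In \eqref{eq:sos} with $\lambda=0$ we have $\beta>0$ and $\bar R\le ds_1^2$.
Hence $\ip{x_0}{x_K}\ge dm\cos K\theta$.
Equality holds when $\Ex z_{t+k}z_t^\top=\cos(k\theta)I$.
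\end{proof}

\subsection{Hidden rotations are the only worst case}

Equality in \eqref{eq:main} makes the squares vanish, and this determines the process.

\begin{theorem}[Extremal latents]
\label{thm:rigid}
Let $0<\theta<\theta_K^\star$.
A latent is isotropic with $R_1=d\sin^2\theta$ and $R_K=d\varphi_K(\sin^2\theta)$ if and only if, almost surely,
\begin{equation}
z_t=O^t\,(\xi\cos t\theta+\xi'\sin t\theta)\qquad(t\in\mathbb Z),
\label{eq:rotation}
\end{equation}
where $O$ is a fixed orthogonal matrix and the random vector $(\xi,\xi')\in\R^{2d}$ has identity second-moment matrix.
\end{theorem}

\begin{proof}
A process of the form \eqref{eq:rotation} has $\Ex z_{t+k}z_t^\top=\cos(k\theta)O^k$, which gives the two stated errors.

For the other direction, $p_1$ and $q_1$ are positive in \eqref{eq:gap}, so $a_1=b_1=0$.
With $O=A/\cos\theta$ this says $v_0=On_1$ and $n_1=O^\top v_0$.
Hence $v_0=OO^\top v_0$, and isotropy gives $OO^\top=I$.
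The equation $v_0=On_1$ reads $z_{t+2}=2\cos\theta\,Oz_{t+1}-O^2z_t$ at $t=K-2$.
It holds at every $t$, because second moments are shift invariant.
So $w_t=O^{-t}z_t$ obeys $w_{t+2}=2\cos\theta\,w_{t+1}-w_t$.
The solution is \eqref{eq:rotation} with $\xi=w_0$ and $\xi'=(w_1-w_0\cos\theta)/\sin\theta$.
The second moments of $(\xi,\xi')$ follow from $\Ex w_tw_t^\top=I$ and $\Ex w_1w_0^\top=O^{-1}A=\cos\theta\,I$.
\end{proof}

Up to the moving frame $O^t$, a worst-case encoder sees $d$ planar rotations of one common speed and keeps one coordinate of each.

\subsection{Nonlinear heads and partial memory}

We now allow any head and any target, and we drop isotropy and stationarity.
The input is the list $\delta_1,\dots,\delta_K$, together with numbers $\eta_j\in[0,1]$ such that
\begin{equation}
\big\|\Ex[x_{j-1}-x_j\mid\cF_{K-j}]\big\|^2\le\eta_j^2\,\delta_j .
\label{eq:eta}
\end{equation}
The left side is the amount by which the $j$th one-step loss would fall if the predictor could use the whole past.
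The choice $\eta_j=1$ is always valid.
If $B_K=V$, then $x_K=0$ and $R_K=B_K$, so assume $B_K<V$.

\begin{theorem}[Residual bill with memory]
\label{thm:memory}
Put $V_j=V-\sum_{i\le j}\delta_i$ and $\theta_j=\arccos\sqrt{V_j/V_{j-1}}$.
Define intervals in $[-1,1]$ by $J_K=\{1\}$ and
\[
J_{j-1}=\big\{w\cos\theta_j+\tau\sqrt{1-w^2}\,\sin\theta_j\ :\ w\in J_j,\ |\tau|\le\eta_j\big\}.
\]
For every process, head, and target satisfying \eqref{eq:eta},
\begin{equation}
R_K\in\big\{V+V_K-2w\sqrt{VV_K}\ :\ w\in J_0\big\}.
\label{eq:memory}
\end{equation}
Conversely, fix $V$, numbers $\delta_j\ge0$ with $\sum_j\delta_j<V$, and $\eta_j\in[0,1]$.
Every point of the interval \eqref{eq:memory} is attained, with these data, by a stationary Gaussian latent with marginal $\mathcal N(0,I_{K+1})$ and a scalar linear target.
This holds for both the linear and the unrestricted head.
\end{theorem}

\begin{proof}
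We have $\|x_j\|^2=V_j$.
Let $e_j=x_j/\sqrt{V_j}$, $w_j=\ip{e_j}{e_K}$, and $y_j=x_{j-1}-x_j$.
The vector $e_K-w_je_j$ is $\cF_{K-j}$-measurable and has norm $\sqrt{1-w_j^2}$.
By \eqref{eq:perp} and \eqref{eq:eta},
\[
|\ip{y_j}{e_K}|=|\ip{y_j}{e_K-w_je_j}|\le\eta_j\sqrt{\delta_j}\,\sqrt{1-w_j^2}.
\]
Also $w_{j-1}=w_j\cos\theta_j+\ip{y_j}{e_K}/\sqrt{V_{j-1}}$ and $\sqrt{\delta_j/V_{j-1}}=\sin\theta_j$.
Backward induction from $w_K=1$ gives $w_0\in J_0$, which is \eqref{eq:memory}.

For the converse, fix $w_0\in J_0$ and choose $w_j,\tau_j$ that produce it in the recursion.
When $|w_j|=1$ we may take $\tau_j=0$.
Let $e_K,\xi_K,\dots,\xi_1$ be independent standard normals, and define backward
\[
e_{j-1}=e_j\cos\theta_j+\Big(\tau_je_j'+\sqrt{1-\tau_j^2}\,\xi_j\Big)\sin\theta_j,
\qquad
e_j'=\frac{e_K-w_je_j}{\sqrt{1-w_j^2}},
\]
with $e_j'=0$ when $|w_j|=1$.
By induction $\|e_j\|=1$, $\ip{e_j}{e_K}=w_j$, and $\ip{e_{j-1}}{e_j}=\cos\theta_j$.
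Take independent copies $(e_0^{(t)},\dots,e_K^{(t)})$, $t\in\mathbb Z$, of this Gaussian vector, and set
\[
z_t=\big(e_0^{(t)},e_1^{(t+1)},\dots,e_K^{(t+K)}\big),
\qquad
x_0=\sqrt V\,e_0^{(K)} .
\]
The process is stationary.
Its marginal is $\mathcal N(0,I_{K+1})$, because its coordinates come from different copies.
Of copy $K$, the vector $z_{K-j}$ contains only $e_j^{(K)}$.
Hence $x_j=\sqrt{V_j}\,e_j^{(K)}$ under either head.
This gives the prescribed $\delta_j$ and $R_K$.
Of the same copy, $\cF_{K-j}$ reveals only $e_j^{(K)},\dots,e_K^{(K)}$.
The left side of \eqref{eq:eta} is therefore $\tau_j^2\delta_j$.
\end{proof}

If every $\eta_j$ is zero, then $J_0=\{\sqrt{V_K/V}\}$, and \eqref{eq:memory} becomes $R_K=B_K$.
For the linear head with centered independent innovations, this is the risk formula of \citet{wang2026}.
For the unrestricted head it applies to every Markov process.

Theorem~\ref{thm:memory} uses all the terms of the bill, while Theorem~\ref{thm:range} uses only the first.
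That saving requires both isotropy and the restriction on the head.

\begin{proposition}[Both hypotheses are needed]
\label{prop:needed}
In each of the following classes there are centered stationary Markov latents with $R_1/V$ arbitrarily small and $R_2\ge V$:
(a)~Gaussian latents in $\R^2$ with the linear head;
(b)~scalar latents with marginal $\mathcal N(0,1)$ and the unrestricted head.
\end{proposition}

\begin{proof}
For (a), let $z_t=(\xi_t,\epsilon\,\xi_{t+1})$ with i.i.d.\ standard normals $\xi_t$ and $\epsilon>0$.
Then $R_1=\epsilon^2$ and $V=1+\epsilon^2$.
For (b), let $\kappa_t$ be uniform on $\{0,\dots,N-1\}$ and $\zeta_t$ uniform on $(0,1)$, all independent.
With $\Phi$ the normal distribution function, let
\[
z_t=\Phi^{-1}\big(\kappa_t/N+(\kappa_{t+1}+\zeta_t)/N^2\big).
\]
Then $z_t$ determines $(\kappa_t,\kappa_{t+1},\zeta_t)$.
So $R_1$ is the squared $L^2$ distance from $\Phi^{-1}$ to its averages on $N$ equal cells, which tends to zero as $N\to\infty$.
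In both examples $z_{t+1}$ is a function of $z_t$ and fresh randomness, and $z_{t+2}$ is centered and independent of $\cF_t$.
Every two-step forecast therefore has error at least $V$.
\end{proof}

\section{Examples}
\label{sec:examples}

The numbers in this section are values of the formulas above.
No simulation is involved.

\subsection{An autoregression seen only through pairs}

Take the stationary version of the example of \citet{wang2026}, with coefficient $0.9$ and unit innovation variance.
Then $V=1/0.19$ and $B_{16}\approx5.08$.
Now consider all stationary Gaussian processes with the same law of $(z_t,z_{t+1})$.
No loss on consecutive pairs can separate them.
Since $16\arccos0.9>\pi$, Proposition~\ref{prop:angle} shows that their sixteen-step errors fill the interval
\[
\big[V(1-0.9^{16})^2,\ V(1+0.9^{16})^2\big]\approx[3.49,\ 7.39].
\]

\subsection{An isotropic embedding with one percent loss}

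\begin{table}[H]
\caption{Rollout error per coordinate at $R_1/d=0.01$, in any dimension.}
\label{tab:values}
\centering
\small
\begin{tabular}{lccc}
\toprule
$K$ & Markov bill, $A=\sqrt{0.99}\,I$ & exact worst case & $K^2R_1/d$\\
\midrule
2 & 0.0199 & 0.0397 & 0.04\\
4 & 0.0394 & 0.1556 & 0.16\\
8 & 0.0773 & 0.5861 & 0.64\\
16 & 0.1485 & 1.9103 & 2.56\\
\bottomrule
\end{tabular}
\end{table}

At $K=16$ the worst case in Table~\ref{tab:values} is about thirteen times the bill, and almost twice the error of predicting zero.
At short horizons it is close to $K^2R_1$, so the factor $K^2$ in \eqref{eq:telescope} is correct to first order in the loss.
The two separate when $K\sqrt r$ is of order one.
If $K\to\infty$ and $K\sqrt r\to x$, then $K^2r\to x^2$, while
\[
\varphi_K(r)\to4\sin^2\big(\min\{x,\pi\}/2\big).
\]
At the other extreme, $\varphi_2(r)=4r-3r^2$ and $r_2^\star=2/3$.

\section{Discussion}

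\citet{wang2026} observe that an isotropy penalty sends no gradient to the transition.
Theorem~\ref{thm:range} and Proposition~\ref{prop:needed} show what the penalty does provide.
It makes the one-step loss of a linear head a certificate for the rollout.
A Gaussian marginal gives no better certificate than whitening, since Gaussian processes attain the whole range.
Approximate whitening is enough for a bound.
If a stationary latent has $\mu I\preceq\Ex z_tz_t^\top\preceq\nu I$ with $\mu>0$, then \eqref{eq:guarantee} in whitened coordinates gives
\[
R_K\le\nu d\,\varphi_K\big(\min\{R_1/(\mu d),\,r_K^\star\}\big).
\]

Lemma~\ref{lem:sos} is also a statement about subspaces.
Let $P_0,\dots,P_K$ be orthogonal projections of rank $d$ on a real Euclidean space.
Identify the space with a space of Gaussian variables, and let $v_j$ list an orthonormal basis of the range of $P_j$.
Then $\|A_j\|_F^2=\tr(P_{j-1}P_j)$ and $\ip{x_0}{x_K}=\tr(P_0\cdots P_K)$.
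For $0<\theta<\pi/(K+1)$, the case $\lambda=0$ gives the sharp implication
\[
\frac1K\sum_{j=1}^K\tr(P_{j-1}P_j)\ge d\cos^2\theta
\quad\Longrightarrow\quad
\tr(P_0P_1\cdots P_K)\ge d\cos^K\theta\cos K\theta .
\]

All results concern population least squares, evaluated on the law that generated the training pairs.
They do not cover estimation error, or the shift in that law caused by a planner's actions.

\section{Conclusion}

Without a Markov state, the residual bill is one point in an interval of possible rollout errors.
The terms of the bill and the predictability of the residuals determine that interval exactly.
For a linear head on an isotropic latent, the training loss alone gives an exact range in every dimension and at every horizon.
Below the threshold loss, the top of that range is $d\varphi_K(R_1/d)$, and hidden rotations are the only latents that reach it.

\appendix
\section{Proof details}

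\subsection{Shape of the upper curve}
\label{app:shape}

The Chebyshev polynomial of the second kind factors as
\[
\frac{\sin((K+1)\theta)}{\sin\theta}=2^K\prod_{j=1}^K\Big(\cos\theta-\cos\frac{j\pi}{K+1}\Big).
\]
Pair $j$ with $K+1-j$ and divide by $\cos^K\theta$:
\[
\frac{\sin((K+1)\theta)}{\sin\theta\,\cos^K\theta}
=2^K\prod_{j=1}^{\lfloor K/2\rfloor}\Big(1-\frac{\cos^2(j\pi/(K+1))}{\cos^2\theta}\Big).
\]
On $(0,\pi/(K+1))$ every factor is positive and strictly decreasing.
The ratio therefore falls strictly from $K+1$ to $0$.
It equals $1$ at exactly one point $\theta_K^\star$ and exceeds $1$ before that point.

For $0<\theta<\pi/K$,
\[
\frac{d}{d\theta}\,\varphi_K(\sin^2\theta)
=2K\cos^{K-1}\theta\,\big(\sin((K+1)\theta)-\sin\theta\cos^K\theta\big).
\]
This is positive on $(0,\theta_K^\star)$ and negative on $(\theta_K^\star,\pi/(K+1))$.
It is also negative on $[\pi/(K+1),\pi/K)$, where $\sin((K+1)\theta)\le0$.
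On $[\pi/K,\pi/2]$ the function is $(1+\cos^K\theta)^2$, which decreases.

\subsection{The square in Step 1}
\label{app:square}

Expand $s_1^2a_k=\|s_{k+1}u_k-s_ku_{k+1}-s_1u_0\|^2$, use \eqref{eq:neighbor}, and divide by $s_1s_ks_{k+1}$:
\[
\frac{s_1a_k}{s_ks_{k+1}}
=\frac{s_{k+1}}{s_1s_k}\,g_k
+\Big(\frac{s_k}{s_1s_{k+1}}-2\cot\theta\Big)g_{k+1}
+\frac{s_1}{s_ks_{k+1}}\,d
-\frac{2\ip{u_0}{u_k}}{s_k}
+\frac{2\ip{u_0}{u_{k+1}}}{s_{k+1}} .
\]
The addition formulas give
\[
\frac{s_{k+1}}{s_1s_k}=\cot\theta+\cot k\theta,
\qquad
\frac{s_k}{s_1s_{k+1}}=\cot\theta-\cot(k+1)\theta,
\qquad
\frac{s_1}{s_ks_{k+1}}=\cot k\theta-\cot(k+1)\theta .
\]
The terms containing $\cot k\theta$ or $\ip{u_0}{u_k}$ add up to $S_k$.
The terms containing $\cot(k+1)\theta$ or $\ip{u_0}{u_{k+1}}$ add up to $-S_{k+1}$.
The remainder is $(g_k-g_{k+1})\cot\theta$.
This is \eqref{eq:step}.

\end{document}
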